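\documentclass[reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dn}{\mathord{\downarrow}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
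\newtheorem{remark}[theorem]{Remark}

\title{Approximating fixed points of quasi nonexpansive mappings
without demiclosedness requires unbounded memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The shrinking projection method finds the nearest fixed point of a quasi
nonexpansive, fixed-point closed mapping on a Hilbert space, but it stores
one more halfspace at every step. We prove that unbounded storage is
necessary. There is a single such mapping on $\ell^2$, with a unique fixed
point, for which every iteration that stores boundedly many vectors,
evaluates the mapping and forms affine combinations stays in a closed
hyperplane missing the fixed point. This holds from every other starting
point, for arbitrary coefficients, and with unlimited recomputation.
The best error attainable with $k$ vectors can tend to zero arbitrarily
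slowly, and $k+1$ vectors are strictly more powerful than $k$.
\end{abstract}

\section{Introduction}

The setting of this paper is
\begin{equation}
\text{the real Hilbert space $X=\ell^2$, together with a mapping
$T\colon X\to X$.}
\end{equation}
The mapping $T$ is \emph{quasi nonexpansive} if $\|Tx-y\|\leq\|x-y\|$ for
all $x\in X$ and all $y$ in its fixed point set $\Fix T$. It is
\emph{fixed-point closed} if
\begin{equation}
\label{e:fpc}
x_n\to\bar x\;\text{ and }\;x_n-Tx_n\to0
\quad\Rightarrow\quad \bar x\in\Fix T.
\end{equation}
Standard convergence theorems ask for more, namely that \eqref{e:fpc} hold
when $x_n$ converges only weakly. This is \emph{demiclosedness} of $\Id-T$
at $0$. Bauschke, Chen and Wang showed that one method can do without it.

\begin{fact}[{\cite[Theorem~2.3]{BCW}}]
\label{f:bcw}
Let $T$ be quasi nonexpansive and fixed-point closed, with
$\Fix T\neq\varnothing$. Let $x_0\in X$, $C_0=X$, and
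\begin{equation}
\label{e:shrink}
C_{n+1}=\menge{z\in C_n}{\|Tx_n-z\|\leq\|x_n-z\|},\qquad
x_{n+1}=P_{C_{n+1}}x_0,
\end{equation}
where $P_C$ is the projection onto $C$. Then $x_n\to P_{\Fix T}x_0$.
\end{fact}

Under demiclosedness, Haugazeau's method reaches the same limit with two
halfspaces per step \cite{BC}, whereas \eqref{e:shrink} keeps all of them.
Does \emph{any} method with bounded storage work under the hypotheses of
Fact~\ref{f:bcw}? We use the following model.

\begin{algorithm}[iteration with memory $k$]
\label{a:mem}
Let $k\in\NN=\{0,1,\ldots\}$, $x_0\in X$, and $L_0=\{0\}$. Given $L_n$ and
$x_n$, choose a linear subspace $L_{n+1}$ and a point $x_{n+1}$ with
\begin{equation}
L_{n+1}\subseteq L_n+\RR(Tx_n-x_0),\qquad \dim L_{n+1}\leq k,\qquad
x_{n+1}\in x_0+L_{n+1}.
\end{equation}
Let $R_k(x_0)$ be the set of all points that occur in some such iteration.
\end{algorithm}

Thus $x_0$ and $k$ further vectors are stored, and $T$ may be evaluated at
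any affine combination of them. The coefficients obey no rule. They may
depend on the entire history, on chance, or on the solution itself, and
discarded vectors may be recomputed. The Mann iteration, the Halpern
iteration anchored at $x_0$, and Haugazeau's method have memory $1$. The
Ishikawa and inertial Mann iterations have memory $2$. Anderson
acceleration with a fixed window has bounded memory, and so do versions of
\eqref{e:shrink} that delete or aggregate halfspaces to keep their number
bounded.

The $k$th iterate of \eqref{e:shrink} lies in $R_k(x_0)$. Hence the
distance from $P_{\Fix T}x_0$ to $R_k(x_0)$ tends to $0$ as $k\to\infty$.
Our main result says that nothing better is true.

\begin{theorem}[unbounded memory is necessary]
\label{t:main}
Let $1>\varepsilon_0>\varepsilon_1>\cdots$ with $\varepsilon_k\to0$, and
let $\bar u\in X$ be a unit vector. There is a quasi nonexpansive,
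fixed-point closed mapping $T\colon X\to X$ with $\Fix T=\{0\}$ such that
the following hold for every $k\in\NN$:
\begin{enumerate}
\item\label{t:main1}
For every $x_0\neq0$, the set $R_k(x_0)$ lies in a closed hyperplane that
does not contain $0$.
\item\label{t:main2}
The set $R_k(\bar u)$ lies in a closed hyperplane at distance
$\varepsilon_k$ from $0$.
\end{enumerate}
\end{theorem}

For this $T$, the method \eqref{e:shrink} converges in norm from every
starting point. Yet no iteration with bounded memory and $x_0\neq0$ has the
fixed point even as a weak cluster point, and averaging the iterates does
not help.

\begin{remark}
We compare Theorem~\ref{t:main} with earlier work and outline its proof.
\begin{enumerate}
\item
Shrinking projections go back to Takahashi, Takeuchi and Kubota
\cite{TTK}. Su, Wang and Shang \cite{SWS} used a related method, which also
keeps all halfspaces, for closed mappings without demiclosedness. See
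\cite{CRZ} for the history of demiclosedness conditions.
\item
Memory lower bounds for convex optimization and feasibility were obtained
by Marsden, Sharan, Sidford and Valiant \cite{MSSV}, Blanchard \cite{Bla},
and Yu and Blanchard \cite{YB}. They count bits in finite dimensions and
show that small memory costs additional queries. Here we count vectors, and
no number of queries makes up for bounded memory. We know of no earlier
result of this kind for fixed point iterations.
\item
It is not enough to choose the values $Tx_n$ adversarially along one
sequence. An iteration can return to an old point and read the old value
again, so $T$ itself can serve as storage. Recomputation is classically
analyzed by pebble games \cite{PH}. But ordinary pebbling bounds need not
survive when linear combinations can be stored; see the entangled pebbling
of \cite{ACKKPT,Mar}. Theorem~\ref{t:runs} is the substitute we need.
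\item
In Section~\ref{s:game} we win a game against an opponent who cannot
recompute. In Section~\ref{s:circ} we use the game to assign values of $T$
to computations with a certain nested tree structure. In
Section~\ref{s:runs} we show that all computations with memory $k$, taken
together, have this structure. Section~\ref{s:op} assembles $T$, and
Section~\ref{s:sharp} discusses sharpness.
\end{enumerate}
\end{remark}

\section{A game in Hilbert space}
\label{s:game}

Fix $K\in\NN$. A \emph{position} in a real Hilbert space is a pair $(r,D)$,
where $r\neq0$ and $D$ is a subspace orthogonal to $r$ with $\dim D\leq K$.
Player~I makes a \emph{move} by choosing
\begin{equation}
p\notin\{0,r\}\quad\text{with}\quad p\perp D+\RR(r-p).
\end{equation}
The \emph{length} of the move is $\|r-p\|$; note that $\|p\|<\|r\|$.
Player~II then chooses a subspace $D'\subseteq D+\RR(r-p)$ with
$\dim D'\leq K$, and the next position is $(p,D')$. One should think of
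$r+D$ as the memory and of $p$ as a new value of $T$. In view of
\eqref{e:fpc}, Player~I wants to play forever in such a way that moves with
lengths tending to $0$ never converge.

Write $r^*:=r/\|r\|^2$. Direct computation gives
\begin{equation}
\label{e:inv}
\|r^*-p^*\|=\|r^*\|\,\|p^*\|\,\|r-p\|,
\end{equation}
and shows that $(r^*+w)^*$ is a legal move whenever
$0\neq w\perp D+\RR r$. For a closed subspace $Y$, put
$t_Y(D):=\sum_i\|P_Yd_i\|^2$, where $(d_i)$ is an orthonormal basis of $D$.
This trace is additive over orthogonal sums in either argument, and
$\|P_Dy\|^2\leq t_Y(D)\|y\|^2$ for $y\in Y$.

\begin{lemma}
\label{l:game}
Let $Z$ be a separable infinite-dimensional Hilbert space, and let
$\beta\in\{K,K-\frac14,\ldots,0,-\frac14\}$. For every Hilbert space $Y$
and every initial position $(r_0,D_0)$ in $Y$ with $\|r_0\|=1$, Player~I
has a strategy in $Y\oplus Z$, which at each turn either moves or stops,
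such that the following hold:
\begin{enumerate}
\item\label{l:game1}
If the strategy stops at $(r,D)$, then $t_Y(D)\leq\beta$.
\item\label{l:game2}
For every compact $C\subseteq Z$, the lengths of the moves $p$ with
$P_Zp\in C$ have a positive lower bound. This bound is independent of $Y$,
of the initial position, and of the choices of Player~II.
\end{enumerate}
In particular, the strategy for $\beta=-\frac14$ never stops.
\end{lemma}

\begin{proof}
For $\beta=K$, stop at once. We assume the lemma for some $\beta\geq0$ and
prove it for $\beta-\frac14$. Write
\begin{equation*}
Z=W\oplus\bigoplus_{n\in\NN}(\RR f_n\oplus Z_n),\qquad
Y_n:=Y\oplus W\oplus\bigoplus_{i<n}(\RR f_i\oplus Z_i),
\end{equation*}
where $\|f_n\|=1$ and the spaces $W$ and $Z_n$ are infinite-dimensional.
Take an orthonormal sequence $(w_i)_{i\geq1}$ in $W$, and divide the $i$th
edge of the polygonal path $0,w_1/4,w_2/4,\ldots$ into $2^i$ equal parts.
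(Slow passage through an orthonormal sequence is a familiar device; see
\cite{GL,Hun}.) Let $\zeta_0=0,\zeta_1,\ldots$ be the division points, and
let $\delta_n:=\|\zeta_{n+1}-\zeta_n\|$. Then $\|\zeta_n\|\leq\frac14$,
$\sum_n\delta_n^2\leq\frac18$, and $(\zeta_n)$ has no convergent
subsequence.

The strategy proceeds in rounds. Round $n$ starts at a position
$(r_n,D_n)$ in $Y_n$ with
\begin{equation}
\label{e:round}
P_Wr_n^*=\zeta_n,\qquad 1\leq\|r_n^*\|^2\leq1+5\sum_{i<n}\delta_i^2.
\end{equation}
This holds for $n=0$.

\emph{First part of round $n$.}
Set $c:=(r_n^*+\delta_nf_n/8)^*$, a legal move which is not played. Set
$\rho:=\|r_n-c\|$ and $Y':=(Y_n\oplus\RR f_n)\cap c^\perp$. Since
$\|c^*\|^2\leq2$, \eqref{e:inv} gives
$\delta_n/16\leq\rho\leq\delta_n/8$. Now $((r_n-c)/\rho,D_n)$ is a
position in $Y'$. Follow the strategy for $\beta$ from this position in
$Y'\oplus Z_n$, and play $c+\rho\hat p$ whenever it proposes $\hat p$.
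This is legal because $c\perp Y'\oplus Z_n$. Every point $r$ reached in
this way satisfies $\|c\|\leq\|r\|\leq\|r_n\|$ and $\|r-r_n\|\leq2\rho$.
Hence
\begin{equation}
\label{e:near}
\|r^*\|^2\leq\|r_n^*\|^2+\delta_n^2/64,\qquad
\|r^*-r_n^*\|\leq4\rho\leq\delta_n/2.
\end{equation}

\emph{Second part of round $n$.}
Suppose that the strategy for $\beta$ stops, the actual position being
$(r,D)$. Since $D\subseteq Y'\oplus Z_n$,
\begin{equation*}
t_Y(D)+t_W(D)\leq t_{Y_n\oplus\RR f_n}(D)=t_{Y'}(D)\leq\beta.
\end{equation*}
If $t_W(D)\geq\frac14$, we stop, and \ref{l:game1} holds for
$\beta-\frac14$. Otherwise, put $L:=D+\RR r$. Then
$t_W(L)\leq\frac14+(\frac14+\delta_n/2)^2\leq\frac12$. So the self-adjoint
operator $G:=P_W(\Id-P_L)|_W$ satisfies $G\geq\frac12\Id$. Set
\begin{equation*}
z:=\zeta_{n+1}-P_Wr^*,\qquad w:=(\Id-P_L)G^{-1}z.
\end{equation*}
Then $w\perp L$, $P_Ww=z$, and $\|w\|^2=\scal{z}{G^{-1}z}\leq2\|z\|^2$.
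Also $\delta_n/2\leq\|z\|\leq3\delta_n/2$ by \eqref{e:near}. We end the
round with the move $r_{n+1}:=(r^*+w)^*$. It satisfies \eqref{e:round}, and
its length is at least $\|w\|/2\geq\delta_n/4$.

\ref{l:game2}: Let $p$ be a move of round $n$ with $P_Zp\in C$. Then
$P_Wp^*$ is within $\delta_n$ of $\zeta_n$, and it lies in the compact set
$[1,2]\cdot P_WC$. This is possible only for finitely many $n$, determined
by $C$. Fix such an $n$. A move of the second part has length at least
$\delta_n/4$. For a move $p=c+\rho\hat p$ of the first part,
$P_{Z_n}\hat p$ lies in the compact set
$[8/\delta_n,16/\delta_n]\cdot P_{Z_n}C$. The induction hypothesis and
$\rho\geq\delta_n/16$ give the required bound.
\end{proof}

\section{Circuits and their realizations}
\label{s:circ}

We now record which evaluations of $T$ depend on which others. For a set
$A$, let $\RR^{(A)}$ be the vector space with basis $A$. For
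$B\subseteq A$, let $\pi_B$ be the coordinate projection onto $\RR^{(B)}$.
The support of a subspace is the union of the supports of its vectors.

A \emph{circuit} is a set $A$ of \emph{nodes} together with vectors
$q_a\in\RR^{(A)}$, for $a\in A$. The elements of $\supp q_a$ are the
\emph{inputs} of $a$, and we require that there be no infinite sequence in
which each node is followed by one of its inputs. Write $b\preceq a$ if a
chain of inputs, possibly of length zero, leads from $a$ to $b$. The set
$\dn a:=\menge{b}{b\preceq a}$ is finite by K\H{o}nig's lemma. A set is a
\emph{down-set} if it contains $\dn a$ along with $a$. Every subset $B$ of
$A$ is a circuit, with the vectors $\pi_Bq_b$. If $B$ is a difference of
two down-sets, then its order is the one inherited from $A$.

A \emph{layering} is an order-preserving map $h\colon A\to\NN$, and its
\emph{layers} are the circuits $\{h=m\}$. We abbreviate $\pi_{\{h<m\}}$ to
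$\pi_{h<m}$, and so on. Connected components refer to the undirected graph
that joins each node to its inputs.

\begin{definition}
A layering $h$ is \emph{$n$-narrow} if, for every $m\in\NN$ and every
component $\Gamma$ of $\{h\geq m\}$,
\begin{equation}
\label{e:narrow}
\dim\spa\menge{\pi_{h<m-n}\,q_a}{a\in\Gamma}\leq n.
\end{equation}
Let $\CC_0$ be the class of circuits in which every $q_a$ is $0$. Let
$\CC_{n+1}$ be the class of circuits that have an $n$-narrow layering with
all layers in $\CC_n$.
\end{definition}

The constant layering shows that $\CC_n\subseteq\CC_{n+1}$. By induction,
$\CC_n$ is closed under taking subsets and arbitrary disjoint unions.

\begin{definition}
Let $E$ be a separable Hilbert space, let $e\in E$ be a unit vector, and
let $(y_a)_{a\in A}$ lie in the closed unit ball of $E$. Define a linear
map $\Lambda\colon\RR^{(A)}\to E$, points $x_a$ and numbers $\gamma_a$ by
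\begin{equation}
\label{e:real}
\Lambda a:=y_a-e,\qquad x_a:=e+\Lambda q_a,\qquad
\gamma_a:=\|x_a\|^2-\|y_a\|^2.
\end{equation}
These data are a \emph{realization} of $A$ if $\inf_i\gamma_{a_i}>0$
whenever $(y_{a_i})_{i\in\NN}$ converges.
\end{definition}

In particular, every $\gamma_a$ is positive. The intended meaning is that
$x_0=e$ and $Tx_a=y_a$.

\begin{theorem}
\label{t:real}
For every $n\in\NN$, every circuit in $\CC_n$ has a realization.
\end{theorem}

\begin{proof}
For $n=0$, take $y_a=0$. Assume the theorem for $n$, and let $h$ be an
$n$-narrow layering of $A$ with layers in $\CC_n$. The disjoint union of
the layers is in $\CC_n$, so it has a realization. We denote its data by
$\hat E,\hat e,\hat y_a,\hat x_a,\hat\gamma_a$.

Take the strategy of Lemma~\ref{l:game} for $K=2n+1$, $\beta=-\frac14$,
$Y=\RR e$, and the initial position $(e,\{0\})$. It is played in
$M:=\RR e\oplus Z$. Let $E:=M\oplus F_0\oplus F_1\oplus\cdots$, where each
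$F_m$ is a copy of $\hat e^\perp\subseteq\hat E$.

The pairs $\tau=(m,\Gamma)$, with $\Gamma$ a component of $\{h\geq m\}$,
form a forest: $(m+1,\Gamma')$ is a child of $(m,\Gamma)$ if
$\Gamma'\subseteq\Gamma$. We attach positions $(r_\tau,D_\tau)$ to these
pairs, by induction on $m$, so that every branch is a play of the game. For
$m=0$, take the initial position. Given the position at $\tau=(m,\Gamma)$,
let $p_\tau$ be the move prescribed by the strategy, and let $s_\tau$ be
its length. Let $U_\tau\colon\hat E\to E$ be the linear isometry that sends
$\hat e$ to $(r_\tau-p_\tau)/s_\tau$ and identifies $\hat e^\perp$ with
$F_m$. Put
\begin{equation}
\label{e:ya}
y_a:=p_\tau+s_\tau U_\tau\hat y_a
\qquad\text{for $a\in\Gamma$ with $h(a)=m$.}
\end{equation}
Then $\|y_a\|\leq\|r_\tau\|\leq1$, and $P_My_a$ lies on the line through
$r_\tau$ and $p_\tau$. For a child $\tau'=(m+1,\Gamma')$, put
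\begin{equation}
\label{e:D}
r_{\tau'}:=p_\tau,\qquad
D_{\tau'}:=\RR(r_{\tau'}-e)+
\spa\menge{P_M\Lambda\pi_{h<m+1}\,q_a}{a\in\Gamma'}.
\end{equation}
The corresponding formula for $D_\tau$ is trivially true when $m=0$.

We check that \eqref{e:D} is a legal choice for Player~II. For $l\leq m+1$,
let $(l,\Gamma_l)$ be the pair with $\Gamma_l\supseteq\Gamma'$, and let
$r_l$ be its point. If $b$ is an input of some $a\in\Gamma'$ and
$h(b)=l\leq m$, then $b\in\Gamma_l$. Therefore
$P_M\Lambda b\in\spa\{r_l-e,\,r_{l+1}-e\}$. The case $l=m$ and the formula
for $D_\tau$ give $D_{\tau'}\subseteq D_\tau+\RR(r_\tau-p_\tau)$. The
layers $l$ with $m+1-n\leq l\leq m$, together with $r_{m+1}-e$, contribute
at most $n+1$ dimensions to $D_{\tau'}$. The lower layers contribute at
most $n$, by \eqref{e:narrow}. So $\dim D_{\tau'}\leq K$.

Let $a$ and $\tau$ be as in \eqref{e:ya}, and let $P$ be the orthogonal
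projection onto $\RR p_\tau\oplus\ran U_\tau$. It annihilates $D_\tau$ and
the spaces $F_l$ with $l<m$. Thus $Pe=r_\tau$ and
$P\Lambda\pi_{h<m}q_a=0$. For an input $b$ of $a$ in layer $m$, we have
$P\Lambda b=s_\tau U_\tau(\hat y_b-\hat e)$. Hence
$Px_a=p_\tau+s_\tau U_\tau\hat x_a$, and
\begin{equation}
\label{e:gap}
\gamma_a\geq s_\tau^2\,\hat\gamma_a>0.
\end{equation}

Finally, suppose that $(y_{a_i})$ converges and $\gamma_{a_i}\to0$. Let
$\tau_i=(m_i,\Gamma_i)$ be the corresponding pairs. Passing to a
subsequence, we may assume that $s_{\tau_i}\to s$, that
$\scal{\hat y_{a_i}}{\hat e}$ converges, and that $m_i$ is constant or
tends to infinity. Since $\|y_{a_i}-p_{\tau_i}\|\leq s_{\tau_i}$, the case
$s=0$ would make $(p_{\tau_i})$ converge, contrary to
Lemma~\ref{l:game}\ref{l:game2}. So $s>0$, and $\hat\gamma_{a_i}\to0$ by
\eqref{e:gap}. The $F_{m_i}$-component of $y_{a_i}$ converges, with limit
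$0$ if $m_i\to\infty$. Hence $(\hat y_{a_i})$ converges. This contradicts
the definition of a realization.
\end{proof}

\section{Computations with bounded memory}
\label{s:runs}

This section is purely algebraic. A \emph{run of width $j$} in a circuit
$A$ is a finite sequence $L_0,L_1,\ldots$ of subspaces of $\RR^{(A)}$, of
dimension at most $j$. Each step $t\geq1$ either is \emph{idle}, meaning
that $L_t\subseteq L_{t-1}$, or \emph{calls} a node $a_t$, meaning that
\begin{equation}
q_{a_t}\in L_{t-1}\quad\text{and}\quad L_t\subseteq L_{t-1}+\RR a_t.
\end{equation}
A node may be called many times. The space $L_0$ is arbitrary, which is
essential for the induction below. Applying $\pi_B$ to a run gives a run in
the circuit $B$, in which the calls outside $B$ become idle. A run in a
down-set of $A$ is also a run in $A$. A layering $h$ is \emph{gapless} if
$h(\dn a)=\{0,\ldots,h(a)\}$ for every node $a$.

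\begin{theorem}[structure of runs]
\label{t:runs}
For every $j\in\NN$ there are $n_j$ and $K_j$ in $\NN$ with the following
property. Every circuit has a gapless layering, with all layers in
$\CC_{n_j}$, such that each run of width $j$ calls nodes from at most $K_j$
layers.
\end{theorem}

We need three lemmas. The first says that keeping a trace of a node which
is not recomputed costs one dimension.

\begin{lemma}
\label{l:marker}
Suppose that a run of width $j\geq1$ does not call the node $d$, and that
the support of its last space meets $U:=\menge{a}{a\succeq d}$. Then some
run of width $j-1$ calls all the nodes outside $U$ that the given run
calls.
\end{lemma}

\begin{proof}
Let $U_t$ be the set of nodes that are $\succeq$ some element of
$U\cap\supp L_t$. If step $t$ calls $a_t\in U$, then $a_t\neq d$, so $a_t$
has an input in $U\cap\supp L_{t-1}$. Thus $a_t$ is a nonminimal element of
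$U_{t-1}$. It follows that the sets $U_t$ decrease, and so they are all
nonempty. Choose a minimal element $d_t$ of $U_t$, taking $d_t=d_{t-1}$
whenever $d_{t-1}\in\supp L_t$. Then $d_t\in\supp L_t$, so
$M_t:=\menge{v\in L_t}{v(d_t)=0}$ has dimension at most $j-1$.

Every $v\in M_t$ satisfies $v(d_{t-1})=0$, whether or not $d_t=d_{t-1}$.
Also, step $t$ does not call $d_{t-1}$. Hence
$M_t\subseteq M_{t-1}+\RR a_t$ for a call, and $M_t\subseteq M_{t-1}$ for
an idle step. If $a_t\notin U$, then $q_{a_t}$ is supported outside $U$, so
$q_{a_t}\in M_{t-1}$. The spaces $\pi_{A\smallsetminus U}M_t$ therefore
form the required run.
\end{proof}

Fix a layering $h$. We measure a finite-dimensional subspace $Q$ of
$\RR^{(A)}$ by allowing whole layers to be discarded at unit cost:
\begin{equation}
\sigma(Q):=\min\menge{|J|+\dim\pi_{h\notin J}Q}{J\subseteq\NN
\text{ finite}}.
\end{equation}
(This is the expression in Rado's theorem on independent transversals
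\cite{Rado}.) For a finite set $N$ of nodes and $i\in\NN$, put
\begin{equation}
Q_i(N):=\spa\menge{\pi_{N\cap\{h\leq i\}}\,q_b}{b\in N,\ h(b)>i},\qquad
\omega(N):=\max_i\sigma(Q_i(N)).
\end{equation}
Passing to a subspace or applying a coordinate projection cannot increase
$\sigma$. So $\omega$ is monotone under inclusion. We call a node $c$
\emph{$(s,K)$-regular} if
\begin{itemize}
\item[(R1)] $\omega(\dn c)\leq s$, and
\item[(R2)] for every $a\preceq c$, the set $\dn c\smallsetminus\dn a$
meets at most $K$ of the layers $0,\ldots,h(a)$.
\end{itemize}
A run is \emph{lossless} if, for every $t$, the space $L_0$ is contained in
the sum of $L_t$ and the span of the nodes called up to step $t$.

\begin{lemma}
\label{l:regular}
Let $j\geq1$. Suppose that $h$ is gapless and that each run of width $j-1$
calls nodes from at most $K$ layers. If a lossless run of width $j$ calls
every node of $\dn c$, then $c$ is $(2K+2+j,\,2K+2)$-regular.
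\end{lemma}

\begin{proof}
Let $a\prec c$ and $i:=h(a)$. We shall find $J\subseteq\NN$ with
$|J|\leq2K+2$ and a subspace $L$ with $\dim L\leq j$ such that, for
$H:=\{h\in J\}\cup\{h>i\}$,
\begin{equation}
\label{e:window}
(\forall b\in\dn c\smallsetminus\dn a)\qquad
b\in H\quad\text{and}\quad q_b\in L+\spa H.
\end{equation}
This gives (R2) and $\sigma(Q_i(\dn c))\leq2K+2+j$. Since $h$ is gapless,
every $i<h(c)$ occurs, and so (R1) follows too.

If $i\leq K$, take $J=\{0,\ldots,i\}$ and $L=\{0\}$. Now let $i>K$, and let
$t$ be a step that calls $c$. We select a segment of the run whose calls to
$\dn a$ meet exactly $K+1$ layers.

\emph{Case 1: the calls to $\dn a$ before step $t$ meet at least $K+1$
layers.} Take the shortest such segment that ends with $L_{t-1}$.

\emph{Case 2: they do not.} Take the shortest such segment that begins with
$L_0$. It exists because all of $\dn a$ is called, and it contains
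step~$t$.

Let $B$ be the set of nodes called in the segment, and let $L$ be its first
space. We claim that
\begin{equation}
\label{e:few}
\text{if $d\prec c$ and $d\notin B$, then
$\menge{b\in B}{b\not\succeq d}$ meets at most $K$ layers.}
\end{equation}
By Lemma~\ref{l:marker}, it suffices to find $d'\succeq d$ in the support
of the last space of the segment. In Case~1, take an input $d'\succeq d$ of
$c$. In Case~2, we have $c\in B$. So a chain of inputs from $c$ to $d$
contains a node $d'\notin B$ that is an input of a node of $B$. Then $d'$
appears in the support of some space of the segment without being called.
Hence $d'\in\supp L_0$, and losslessness puts $d'$ in the support of the
last space. This proves \eqref{e:few}.

If $d\notin\dn a$, then no node of $\dn a$ is $\succeq d$. Since
$B\cap\dn a$ meets $K+1$ layers, \eqref{e:few} yields
$\dn c\smallsetminus\dn a\subseteq B\cup\{c\}$. Next, $\dn a$ meets all
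$K+2$ layers $i-K-1,\ldots,i$. So one of these layers contains a node
$d\in\dn a\smallsetminus B$. By \eqref{e:few}, $B$ meets at most $K$ layers
below $i-K-1$. Let $J$ consist of their indices and of $i-K-1,\ldots,i$.
Then $B\cup\{c\}\subseteq H$. For $b\in B\cup\{c\}$, the vector $q_b$ lies
in a space of the segment, hence in $L+\spa B$. This proves
\eqref{e:window}.
\end{proof}

Regularity concerns one node at a time, whereas narrowness concerns a whole
component. We pass from one to the other by showing that, once $\omega$
attains its maximum on an interval of layers, higher nodes can use nothing
new from below that interval.

\begin{lemma}
\label{l:order}
Suppose that the layers of $h$ are in $\CC_n$, that every node of $A$ is
$(s,K)$-regular, and that $n\geq\max\{s,6K+2\}$. Then $A\in\CC_{n+s+1}$.
\end{lemma}

\begin{proof}
We use induction on $s$. If $s=0$, then every node has all its inputs in
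its own layer, so $A$ is the disjoint union of its layers. Let $s\geq1$.

\emph{Step 1: a second layering.}
Fix a node $c$ and put $u_0:=0$. As long as possible, let $u_l$ be the
least integer greater than $u_{l-1}$ such that
\begin{equation*}
N_l:=\dn c\cap\{u_{l-1}\leq h\leq u_l\}
\quad\text{satisfies}\quad\omega(N_l)=s.
\end{equation*}
Each $N_l$ meets at least two layers, so $u_l\leq h(c)$ by minimality. Let
$g(c)$ be the last index $l$ reached. If $b\preceq c$, monotonicity of
$\omega$ and induction on $l$ give $g(b)\leq g(c)$ and
$u_l(c)\leq u_l(b)$ for $l\leq g(b)$. So $g$ is a layering. Below, $u_l$
and $N_l$ always refer to $c$. For $b\preceq c$ and $0\leq l\leq g(c)$, we
have
\begin{equation}
\label{e:gh}
h(b)\geq u_{g(b)},\qquad\text{and}\qquad
h(b)\geq u_l\;\Rightarrow\;g(b)\geq l-2K.
\end{equation}
The inequality follows from $u_{g(b)}(c)\leq u_{g(b)}(b)\leq h(b)$. For the
implication, note that each layer meets at most two of $N_1,\ldots,N_l$. By
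(R2), all but at most $2K$ of these sets lie in $\dn b$, and the greedy
procedure for $b$ makes at least one step for each that does.

By \eqref{e:gh}, the set $\dn c\cap\{g=g(c)\}$ lies in
$\{h\geq u_{g(c)}\}$. As the procedure stopped, $\omega$ is less than $s$
on this set. Thus every node is $(s-1,K)$-regular, with respect to $h$,
within its layer of $g$. By induction, the layers of $g$ are in
$\CC_{n+s}$. It remains to prove that $g$ is $(n+s)$-narrow.

\emph{Step 2: for $1\leq l\leq g(c)$, there is a subspace $W_l$, determined
by $N_l$ and $u_{l-1}$ and supported on inputs of nodes of $N_l$, such
that}
\begin{equation}
\label{e:rigid}
\dim W_l\leq s,\qquad \pi_{h<u_{l-1}}\,q_b\in W_l
\quad\text{for all $b\preceq c$ with $h(b)\geq u_l$.}
\end{equation}
Let $i$ be least with $\sigma(Q_i(N_l))=s$; then $u_{l-1}\leq i<u_l$. Put
$Q:=\spa\menge{\pi_{h\leq i}\,q_b}{b\in N_l,\ h(b)>i}$ and
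$Q':=Q_i(\dn c)$. Then $Q\subseteq Q'$ and $Q_i(N_l)=\pi_{N_l}Q$. If $J$
attains the minimum defining $\sigma(Q')$, then
\begin{equation*}
s\leq\big|J\cap[u_{l-1},i]\big|+\dim\pi_{h\notin J}Q
\leq|J|+\dim\pi_{h\notin J}Q'\leq s.
\end{equation*}
Hence $J\subseteq[u_{l-1},i]$ and $\pi_{h\notin J}Q=\pi_{h\notin J}Q'$. So
$W_l:=\pi_{h<u_{l-1}}Q=\pi_{h<u_{l-1}}Q'$ has the stated properties.

\emph{Step 3: if $a\preceq c$ and $b\in\dn c\smallsetminus\dn a$, then
$g(b)\geq g(a)-4K$.}
We may assume that $m:=g(a)>2K$. Since $h(a)\geq u_m$, (R2) provides
$l\in\{m-2K,\ldots,m\}$ such that $\dn c\smallsetminus\dn a$ meets none of
the layers $u_{l-1},\ldots,u_l$. In particular, $N_l\subseteq\dn a$. A
chain of inputs from $c$ to $b$ stays in $\dn c\smallsetminus\dn a$. So it
avoids these layers, and it starts above them. If it jumped over them, then
by \eqref{e:rigid} it would land in $\supp W_l\subseteq\dn a$, which is
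impossible. Thus $h(b)>u_l$, and $g(b)\geq m-4K$ by \eqref{e:gh}.

\emph{Step 4: narrowness.}
Let $\Gamma$ be a component of $\{g\geq m\}$. We may assume that $m>6K+2$.
By Step~3, the set $N:=\dn c\cap\{g<m-4K\}$ is the same for adjacent nodes
$c\in\Gamma$, hence for all $c\in\Gamma$. Put $l:=m-4K-1$. By \eqref{e:gh},
\begin{equation*}
\dn c\cap\{h\leq u_l\}\subseteq N\subseteq\dn c.
\end{equation*}
So the first $l$ steps of the greedy procedure can be read off from $N$,
and $u_{l-1}$, $N_l$ and $W_l$ do not depend on $c\in\Gamma$. By
\eqref{e:gh} again, every input $b$ of $c$ with $g(b)<l-1-2K=m-6K-2$ has
$h(b)<u_{l-1}$. Now \eqref{e:rigid} gives
\begin{equation*}
(\forall c\in\Gamma)\qquad
\pi_{g<m-6K-2}\,q_c\in\pi_{g<m-6K-2}\,W_l.
\end{equation*}
Since $\dim W_l\leq s$ and $n\geq6K+2$, the layering $g$ is $(n+s)$-narrow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:runs}]
For $j=0$, let $h(a)$ be the greatest length of a chain of inputs starting
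at $a$. This layering is gapless, its layers are in $\CC_0$, and a run of
width $0$ calls only nodes of layer $0$.

Let $j\geq1$ and assume the theorem for $j-1$. Put $K:=K_{j-1}$, and let
``regular'' mean $(2K+2+j,\,2K+2)$-regular. We define down-sets
$\varnothing=V_{-1}\subseteq V_0\subseteq\cdots$ of $A$. Given $V_{m-1}$,
equip the circuit $A_m:=A\smallsetminus V_{m-1}$ with the layering from the
induction hypothesis, and put
\begin{equation*}
V_m:=V_{m-1}\cup
\menge{c\in A_m}{\text{all nodes of $\dn c\cap A_m$ are regular in $A_m$}}.
\end{equation*}
Minimal nodes of $A_m$ are regular. So $\dn c$ meets
$V_m\smallsetminus V_{m-1}$ whenever $c\in A_m$. As $\dn c$ is finite,
$h(c):=\min\menge{m}{c\in V_m}$ is well defined and gapless. By
Lemma~\ref{l:order}, its layers lie in a class $\CC_{n_j}$ that depends
only on $j$.

Consider a run $(L_t)$ of width $j$. Choose linear maps
$\psi_t\colon L_t\to L_{t-1}$ with $v-\psi_tv\in\RR a_t$ for a call and
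$\psi_tv=v$ for an idle step. The subspaces
$M_t:=\psi_1\cdots\psi_tL_t$ of $M_0:=L_0$ decrease. So the times split
into at most $j+1$ intervals on which $M_t$ is constant. Let $[t_0,t_1]$ be
one of them, and let $B$ be the set of nodes called in steps
$t_0+1,\ldots,t_1$. Let $\nu$ be the number of layers met by the calls up
to step $t_0$. Let $I$ consist of the indices of these layers and of all
$m\in\NN$ with
\begin{equation*}
L_{t_0}\cap\spa(B\cup V_m)\neq L_{t_0}\cap\spa(B\cup V_{m-1}).
\end{equation*}
Then $|I|\leq\nu+j$. We claim that
\begin{equation}
\label{e:count}
h(B)\subseteq\{0\}\cup I\cup(I+1).
\end{equation}

Suppose instead that $c\in B$ and $h(c)=m+1$, where $m\geq0$ and
$m,m+1\notin I$. For $b\in B\cap V_{m+1}$, write $q_b=v+v'$ with
$v\in L_{t_0}$ and $v'\in\spa B$. Then $v\in\spa(B\cup V_{m+1})$, and hence
$v\in\spa(B\cup V_{m-1})$. So the inputs of $b$ lie in $B\cup V_{m-1}$. It
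follows that $\dn c\cap A_m\subseteq B$.

The set $C:=V_{m+1}\smallsetminus V_{m-1}$ is a down-set of $A_m$. Thus
$(\pi_CL_t)_{t_0\leq t\leq t_1}$ is a run in $A_m$ that calls all of
$\dn c\cap A_m$. No node of $C$ is called up to step $t_0$, so
$\pi_CL_{t_0}=\pi_CM_{t_0}=\pi_CM_t$ for $t\in[t_0,t_1]$. Moreover, $M_t$
lies in the sum of $L_t$ and the span of the nodes called up to step $t$.
The projected run is therefore lossless. By Lemma~\ref{l:regular}, every
node of $\dn c\cap A_m$ is regular in $A_m$. Hence $c\in V_m$, a
contradiction.

By \eqref{e:count}, the calls up to step $t_1+1$ meet at most
$2(\nu+j+1)$ layers. Starting from $\nu=0$ and using this at most $j+1$
times, we see that $K_j:=(j+1)2^{j+2}$ suffices.
\end{proof}

\section{Construction of the mapping}
\label{s:op}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1: a circuit containing all computations.}
Start with the empty circuit. At each of countably many stages, add a node
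$a$ with $q_a=v$ for every vector $v$ in the span of the existing nodes
that has not been used yet. We obtain a circuit $A$, of the cardinality
$\mathfrak c$ of the continuum, for which $a\mapsto q_a$ is a bijection
onto $\RR^{(A)}$.

Let $S_k$ be the set of nodes called by runs of width $k$ with
$L_0=\{0\}$, and let $S_{-1}:=\varnothing$. These sets increase to $A$. If
such a run calls $a$, then it calls all of $\dn a$. So $S_k$ is a down-set,
and the layering of Theorem~\ref{t:runs} for $j=k$ takes only values below
$K_k$ on $S_k$. On $S_k$, this layering is trivially $n$-narrow for all
$n\geq K_k$. Hence $S_k$ and $S_k\smallsetminus S_{k-1}$ belong to some
$\CC_n$. Theorem~\ref{t:real} provides a realization of
$S_k\smallsetminus S_{k-1}$, with data
$E_k,e_k,\hat y_a,\hat x_a,\hat\gamma_a$.

Put $E:=\bigoplus_kE_k$, $\varepsilon_{-1}:=1$, and
\begin{equation*}
s_k:=\sqrt{\varepsilon_{k-1}^2-\varepsilon_k^2},\qquad
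e:=\sum_{i\geq0}s_ie_i,\qquad p_k:=\sum_{i>k}s_ie_i.
\end{equation*}
Then $\|e\|=1$ and $\|p_k\|=\varepsilon_k$. For
$a\in S_k\smallsetminus S_{k-1}$, set $y_a:=p_k+s_k\hat y_a$, and define
$x_a$ and $\gamma_a$ by \eqref{e:real}. We have
$y_a-e\in E_0\oplus\cdots\oplus E_k$. Consequently, the $E_k$-component of
$x_a$ is $s_k\hat x_a$, and its $E_i$-component is $s_ie_i$ for $i>k$. Thus
\begin{equation}
\label{e:model}
\gamma_a\geq s_k^2\hat\gamma_a>0,\qquad
\varepsilon_k\leq\|y_a\|\leq1,\qquad
y_a-e\perp p_i\;\text{ for all $i\geq k$.}
\end{equation}

\emph{Step 2: a partition of $X\smallsetminus\{0\}$ into copies of the
circuit.}
Write $X=X'\oplus X''$ with both summands infinite-dimensional and
$\bar u\in X'$. Split $X'$ into orthogonal planes $X_0,X_1,\ldots$, and let
$(z_i)_{i\in\NN}$ be an orthonormal basis of $e^\perp\subseteq E$. For
$u\in X\smallsetminus\{0\}$, let $U_u\colon E\to X$ be a linear isometry
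that sends $e$ to $u/\|u\|$ and each $z_i$ to a unit vector in
$X_i\cap u^\perp$.

Partition a Hamel basis of $X''$ into sets $\Theta_1,\Theta_2,\ldots$ of
cardinality $\mathfrak c$. Let $\ell(x)$ be the largest $n$ such that the
expansion of $P_{X''}x$ uses $\Theta_n$, with $\ell(x):=0$ for $x\in X'$.
To each pair $(u,a)\in(X\smallsetminus\{0\})\times A$, assign two elements
of $\Theta_{\ell(u)+1}$, using no element twice. In their span, choose
$\theta_{u,a}\perp u$ with $0<\|\theta_{u,a}\|^2\leq\|u\|^2\gamma_a/2$.
Then $\theta_{u,a}\perp\ran U_u$. Put
$y_{u,a}:=\|u\|U_uy_a+\theta_{u,a}$, define the linear map $\Lambda_u$ by
$\Lambda_ua:=y_{u,a}-u$, and put
\begin{equation*}
x_{u,a}:=u+\Lambda_uq_a=\|u\|U_ux_a+\sum_bq_a(b)\,\theta_{u,b}.
\end{equation*}
By orthogonality,
\begin{equation}
\label{e:finalgap}
\|x_{u,a}\|^2-\|y_{u,a}\|^2\geq\|u\|^2\gamma_a/2>0.
\end{equation}
Note that $P_{X''}(\ran U_u)=\RR P_{X''}u$. Hence $\Lambda_u$ is injective.
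Moreover, if $q_a\neq0$, then $\ell(x_{u,a})=\ell(u)+1$, and the
coefficients of $x_{u,a}$ on $\Theta_{\ell(u)+1}$ determine $u$ and $a$.

By induction on $\ell(x)$, declare $x\neq0$ to be a \emph{base point}
unless $x=x_{u,a}$ for some base point $u$ and some $a$ with $q_a\neq0$.
In particular, $\bar u$ is a base point. Every $x\neq0$ equals $x_{u,a}$
for exactly one base point $u$ and one node $a$. So we may define
\begin{equation}
T0:=0,\qquad Tx_{u,a}:=y_{u,a}
\quad\text{for base points $u$ and $a\in A$.}
\end{equation}
By \eqref{e:finalgap}, $\|Tx\|<\|x\|$ for $x\neq0$. Thus $\Fix T=\{0\}$,
and $T$ is quasi nonexpansive.

\emph{Step 3: $T$ is fixed-point closed.}
If not, there are sequences for which $x_{u_n,a_n}$ and $y_{u_n,a_n}$ both
converge to some $\bar x\neq0$. By \eqref{e:finalgap},
$\|u_n\|^2\gamma_{a_n}\to0$, and so $\theta_{u_n,a_n}\to0$. Hence
$U_{u_n}w_n\to\bar x$, where $w_n:=\|u_n\|y_{a_n}$. Since
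$|\scal{w_n}{z_i}|\leq\|P_{X_i}U_{u_n}w_n\|$, the bounded sequence $(w_n)$
has uniformly small tails in the basis $(z_i)$. Passing to a subsequence,
we get $w_n\to w$ with $\|w\|=\|\bar x\|>0$.

Let $a_n\in S_{k_n}\smallsetminus S_{k_n-1}$. As
$w_n\in\bigoplus_{i\geq k_n}E_i$ and $w\neq0$, the sequence $(k_n)$ is
bounded. We may assume that $k_n=k$ is constant. By \eqref{e:model}, we may
also assume that $\|u_n\|=\|w_n\|/\|y_{a_n}\|$ has a finite positive limit.
Then $(\hat y_{a_n})$ converges and $\hat\gamma_{a_n}\to0$. This is
impossible in a realization.

\emph{Step 4: the hyperplanes.}
Consider an iteration with memory $k$ from a base point $u$. If
$L_n\subseteq\ran\Lambda_u$, then $x_n=x_{u,a}$ for a node $a$ with
$q_a\in\Lambda_u^{-1}L_n$, and $Tx_n-u=\Lambda_ua$. By induction, every
$L_n$ lies in $\ran\Lambda_u$, and the initial segments of
$(\Lambda_u^{-1}L_n)$ are runs of width $k$ starting at $\{0\}$. Therefore
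\begin{equation}
\label{e:reach}
R_k(u)\subseteq\menge{x_{u,a}}{a\in S_k}\subseteq u+\Lambda_u(\spa S_k).
\end{equation}
By \eqref{e:model}, the vector $v:=U_up_k$ is orthogonal to
$\Lambda_u(\spa S_k)$. Also $\|v\|=\varepsilon_k$ and
$\scal{u}{v}=\varepsilon_k^2\|u\|$. So $R_k(u)$ lies in the hyperplane
$u+v^\perp$, whose distance from $0$ is $\varepsilon_k\|u\|$. This proves
\ref{t:main2}.

Finally, let $x_0=x_{u,a}$, where $u$ is a base point. One reaches $x_0$
from $u$ by evaluating $T$ at the points $x_{u,b}$ with $b\prec a$, in an
order compatible with $\preceq$, and storing all values. One can then
follow any iteration from $x_0$ by using the spaces $L_n+\RR(x_0-u)$. Thus
$R_k(x_0)\subseteq R_{k'}(u)$ for $k':=\max\{k+1,|\dn a|\}$, and
\ref{t:main1} follows.
\end{proof}

\section{Sharpness}
\label{s:sharp}

A single extra vector can make the difference between almost no progress
and exact solution.

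\begin{corollary}[memory hierarchy]
\label{c:hier}
Let $k\in\NN$, $0<\varepsilon<1$, and $\|x_0\|=1$. There is a quasi
nonexpansive, fixed-point closed mapping with fixed point set $\{0\}$ for
which every point of $R_k(x_0)$ has norm at least $\varepsilon$, while
$0\in R_{k+1}(x_0)$.
\end{corollary}

\begin{proof}
Construct $T$ as above, with $\bar u=x_0$ and $\varepsilon_k=\varepsilon$.
We have $S_k\neq A$. Otherwise, \eqref{e:reach} would put all the sets
$R_m(x_0)$ in one closed hyperplane missing $0$, contrary to
Fact~\ref{f:bcw}.

Let $T'$ agree with $T$ on $\menge{x_{x_0,a}}{a\in S_k}$ and vanish
elsewhere. Then $T'$ is quasi nonexpansive and fixed-point closed, and
$\Fix T'=\{0\}$. By \eqref{e:reach}, it has the same set $R_k(x_0)$ as $T$.
Let $a$ be a minimal node outside $S_k$. For each input $b$ of $a$, the
value $y_{x_0,b}$ is produced by an iteration with memory $k$. Perform
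these iterations one after another, and accumulate
$\sum_bq_a(b)\Lambda_{x_0}b$ in one additional vector. This yields
$x_{x_0,a}$ with memory $k+1$, and $T'x_{x_0,a}=0$.
\end{proof}

The mapping of Theorem~\ref{t:main} must be discontinuous. To show this, we
borrow an occupied register and restore it afterwards, an idea that goes
back to Ben-Or and Cleve \cite{BOC}.

\begin{proposition}
\label{p:cont}
Let $T$ be continuous and quasi nonexpansive with $\Fix T\neq\varnothing$.
Then $P_{\Fix T}x_0$ lies in the closure of $R_2(x_0)$.
\end{proposition}

\begin{proof}
After a translation, $x_0=0$. Let $\Sigma\subseteq X\times X$ be the
closure of the set of pairs $(u,v)$ whose entries lie in a common space
$L_n$ of an iteration with memory $2$. By continuity, $\Sigma$ is invariant
under the maps sending $(u,v)$ to $(v,u)$, to $(u,\lambda v)$, and to
$(u+\lambda Tv,v)$. The set
\begin{equation*}
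G:=\menge{w\in X}{(u+\lambda w,v)\in\Sigma
\text{ for all $(u,v)\in\Sigma$ and $\lambda\in\RR$}}
\end{equation*}
is a closed linear subspace. If $w\in G$, $(u,v)\in\Sigma$ and $\delta>0$,
then $\Sigma$ contains in turn
\begin{equation*}
(u,\,w+\delta v),\qquad
\big(u+\lambda T(w+\delta v),\,w+\delta v\big),\qquad
\big(u+\lambda T(w+\delta v),\,v\big).
\end{equation*}
Letting $\delta\to0$ gives $Tw\in G$. Each iterate $x_{n+1}$ of
\eqref{e:shrink} is a linear combination of the normals $x_i-Tx_i$ with
$i\leq n$. So all these iterates lie in $G$, and Fact~\ref{f:bcw} gives
$P_{\Fix T}x_0\in G$. Hence $(P_{\Fix T}x_0,0)\in\Sigma$.
\end{proof}

\begin{remark}
We close with the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item
Replacing $T$ by $\frac12(\Id+T)$ does not change the sets $R_k(x_0)$. So
the mapping can be taken to be quasi firmly nonexpansive, that is, a
cutter.
\item
Anchors and several starting points are covered if they are fixed in
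advance. Suppose that their affine hull is $\bar u+F$, where
$\dim F<\infty$ and $\bar u\perp F$. Construct $T$ on $F^\perp$ and use
$TP_{F^\perp}$ on $X$. This mapping is again quasi nonexpansive and
fixed-point closed, and iterations with $L_0=F$ project to iterations
for~$T$.
\item
The restriction to affine combinations is automatic for update rules that
commute with all surjective isometries of $X$. Indeed, the output of such a
rule is fixed by the reflection through the affine hull of its inputs. The
theorem does not apply to methods that keep importing new directions, for
instance from a fixed basis of $X$.
\item
The construction uses a Hamel basis. We do not know whether $T$ can be
chosen to be Borel measurable.
\end{enumerate}
\end{remark}

\end{document}
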